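# Bounded-Disturbance Realizations and Set-Valued Observers for Quadratically Constrained Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $(\mathcal M,\gamma)$-Quadratically Constrained (QC) functions of Khajenejad and Yong satisfy an incremental quadratic constraint up to a constant offset $\gamma$. In this paper, we ask whether a negative offset can always be explained by a bounded disturbance with finitely many channels, while keeping the multiplier $\mathcal M$. We show that it can if and only if $\mathcal M$ has at most one positive or at most one negative eigenvalue. In that case, the worst-case number of channels is the number of negative eigenvalues. For every other multiplier, there is a function whose offset cannot be reduced at all by any finite partition of its domain. Moreover, for the Lipschitz multiplier in dimension $n\ge7$, we show that if the Lipschitz constant may grow by a factor $\sqrt{1+\epsilon}$, then the worst-case number of channels of fixed amplitude is $\Theta(n\log(1/\epsilon))$ as $\epsilon\to0$. Finally, we apply these results to observers. For Lipschitz-type multipliers, measuring the disturbance lets any offset-free three-step design work in the presence of the offset. For $n\ge7$ and Lipschitz constant $L\uparrow1$, the worst-case number of fixed-range sensors needed for a quadratically stable full-order observer with unit noise gain is $\Theta(n\log\frac1{1-L})$.

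## 1 Introduction

### 1.1 Motivation

Observer design for nonlinear systems often replaces the vector field $f$ by a quadratic inequality for its increments. An incremental quadratic constraint ($\delta$-QC) [2] requires $Q(\Delta f,\Delta x)\ge0$ for a quadratic form $Q$ with matrix $\mathcal M$. Khajenejad and Yong [1] allowed a constant $\gamma$ on the right-hand side, and studied set-valued observers of states and unknown inputs for the resulting $(\mathcal M,\gamma)$-QC systems. Taking two equal points shows that $\gamma\le0$, and $\gamma=0$ is the $\delta$-QC case. Whatever is new in this class therefore lies in $\gamma<0$, the case for which the stability theorem in [1, Section 5.1] offers no design.

There is a simple way to produce a negative offset. Take a function $g(x,\omega)$ of the state and a disturbance that is $\delta$-QC with multiplier $\mathrm{diag}(\mathcal M,I)$, and let $\omega$ be any bounded function of the state. Then $f(x)=g(x,\omega(x))$ is $(\mathcal M,\gamma)$-QC for some $\gamma$.

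*Does every $(\mathcal M,\gamma)$-QC function arise in this way, with $\omega$ of finite dimension?* If so, the class consists of familiar bounded-error models, and finitely many sensors of limited range can remove the offset. If not, the class is strictly larger.

### 1.2 Literature Review

Observers for $\delta$-QC systems were developed in [2], and for discrete-time systems with unknown inputs in [3]. Recent designs based on quadratic constraints include [4, 5], and set-based observers are compared in [6]. In these works, the disturbance channels are part of the given model. In [1], it is shown that $\delta$-QC functions, and affine functions with a bounded perturbation, are QC. To our knowledge, the converse question above has not been considered.

Constraints with an offset also appear in the theory of $\varepsilon$-monotone operators [7]. Related work on Hyers–Ulam stability [8, 9] asks whether an approximately isometric or nonexpansive map is uniformly close to an exact one. That question concerns an additive error, which does not preserve the multiplier. For instance, $x+\sin x$ is a bounded perturbation of a 1-Lipschitz function, but $(\Delta f)^2-(\Delta x)^2$ is unbounded.

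Our question leads instead to a version of Borsuk's partition problem [10] for indefinite forms. The closest results concern the graph that joins $s$ and $s'$ when $Q(s-s')=1$. For every indefinite $Q$, this graph has infinite Borel chromatic number (Bardestani and Mallahi-Karai [11]) and infinite chromatic number (Davies [12]). These results put no constraint on the other pairs of points, whereas the QC property constrains all pairs. This changes the answer: signature $(1,1)$ suffices for the obstruction in [11, 12], while ours first appears in signature $(2,2)$.

We borrow the following ideas:

- The one-channel construction is the cosmological time function of [13].
- The planar example embeds the shift graph of Erdős and Hajnal [14].
- The quantitative lower bound squares a quadratic form, as Kahn and Kalai did [15]. It uses the spectral method of [16], triangular weights on the rulings of a hyperboloid as in [12], and standard facts about linear codes [17].

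### 1.3 Contribution

First, we answer the question for every multiplier (Theorem 1). Let $\nu_+$ and $\nu_-$ count the positive and negative eigenvalues of $\mathcal M$. The worst-case number of channels is $\nu_-$ if $\min\{\nu_+,\nu_-\}\le1$, and is infinite otherwise. For the Lipschitz multiplier, the obstruction already occurs for a smooth map of the plane.

Then, we allow a small relaxation of the Lipschitz multiplier. For $n\ge7$, we determine the number of channels up to absolute constants, jointly in the dimension, the relaxation and the amplitude (Theorem 2). For $2\le n\le6$, we prove the same upper bound and show that the number diverges as the relaxation vanishes, but we do not determine its order.

Furthermore, we show how a measured disturbance removes the offset from the three-step observer of [1] (Theorem 3). We also bound the number of range-limited sensors needed for quadratic stability of a Lipschitz system with offset (Theorem 4). The lower bound holds for every observer whose state is the estimate and for every quadratic Lyapunov function, once the noise gain is normalized.

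## 2 Preliminary Material

### 2.1 Notation

The Euclidean norm is $\|\cdot\|$, and $\|x\|_P^2\triangleq x^\top Px$. The symbol $\Delta$ denotes the difference of a quantity at two points. For a symmetric $\mathcal M\in\mathbb R^{(q+p)\times(q+p)}$ with $p,q\ge1$, we write $Q(s)\triangleq s^\top\mathcal Ms$, where $s=(\phi,x)\in\mathbb R^q\times\mathbb R^p$. The *Lipschitz multiplier* is $\mathcal M_L\triangleq\mathrm{diag}(-I_q,L^2I_p)$, with $L>0$.

We use two standard facts.

- *Kirszbraun's theorem* [18, 19]: a 1-Lipschitz map from a subset of a Hilbert space into a Hilbert space has a 1-Lipschitz extension to the whole space.
- *Volume bounds:* in a ball of radius $a$ in $\mathbb R^N$, the largest $b$-separated subset has between $(a/b)^N$ and $(1+2a/b)^N$ points. Hence the ball is covered by at most $(1+2a/b)^N$ balls of radius $b$.

### 2.2 Structural Properties

**Definition 1 (QC Functions [1]).** A function $f:\mathcal D\subseteq\mathbb R^p\to\mathbb R^q$ is $(\mathcal M,\gamma)$-QC if $Q(\Delta f,\Delta x)\ge\gamma$ for all pairs of points of $\mathcal D$. It is $\delta$-QC if this holds with $\gamma=0$.

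Throughout, $\gamma=-\sigma^2$ with $\sigma>0$.

**Definition 2 (Realization).** A *realization* of $f$ for $\mathcal M$, with $N$ channels and amplitude $\eta<\infty$, is a map $\omega:\mathcal D\to\mathbb R^N$ such that $\|\omega(x)\|\le\eta$ and
$$Q(\Delta f,\Delta x)+\|\Delta\omega\|^2\ge0\tag{1}$$
for all pairs of points of $\mathcal D$. No regularity of $\omega$ is required.

We call $\mathcal M$ *Lipschitz-type* if
$$Q(\phi,x)=\|Ex\|^2-\|F(\phi-\mathcal Ax)\|^2,\qquad F\text{ invertible}.\tag{2}$$
In this case $\nu_-=q$ and $\nu_+=\mathrm{rk}\,E$. The multipliers used for Classes I–III in [1] have this form.

All proofs are given in the Appendix.

**Proposition 1.**

(a) A function with a realization of amplitude $\eta$ is $(\mathcal M,-4\eta^2)$-QC.

(b) If $\mathbb R^N$ may be replaced by an arbitrary Hilbert space, then every $(\mathcal M,-\sigma^2)$-QC function has a realization of amplitude $\sigma/\sqrt2$.

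(c) If $\mathcal M$ is Lipschitz-type and $\omega$ is a realization of $f$, then $f(x)=g(x,\omega(x))$ for some $g:\mathbb R^p\times\mathbb R^N\to\mathbb R^q$ that is $\delta$-QC with multiplier $\mathrm{diag}(\mathcal M,I_N)$.

Thus the only issue is whether the number of channels can be finite.

## 3 Problem Statement

***System Assumptions.*** We consider the system of [1] after the transformation in [1, Section 4.1], with one additional measurement:
$$\begin{aligned}x_{k+1}&=f(x_k)+G_1d_{1,k}+G_2d_{2,k}+Ww_k,\\ z_{1,k}&=C_1x_k+\Sigma d_{1,k}+v_{1,k},\\ z_{2,k}&=C_2x_k+v_{2,k},\\ z_{3,k}&=\omega(x_k)+v_{3,k}.\end{aligned}\tag{3}$$
Here $x_k\in\mathbb R^n$, the matrix $\Sigma$ is invertible, and $C_2G_2$ has full column rank. The unknown input $d_k=(d_{1,k},d_{2,k})$ is arbitrary. The noise satisfies $\|w_k\|\le\eta_w$, $\|(v_{1,k},v_{2,k})\|\le\eta_v$ and $\|v_{3,k}\|\le\eta_3$. Known inputs cancel from the errors and are omitted.

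***Vector Field and Sensor Assumptions.*** The function $f:\mathbb R^n\to\mathbb R^n$ is known and $(\mathcal M,\gamma)$-QC. The map $\omega:\mathbb R^n\to\mathbb R^N$ represents $N$ auxiliary sensors. It may be designed for the given $f$, but its range must be bounded.

**Problem 1.**

1) Determine the multipliers for which every QC function has a realization, and the number of channels needed.
2) Determine the cost of a realization when the multiplier may be slightly relaxed.
3) Determine how many auxiliary sensors a quadratically stable observer needs.

## 4 Bounded-Disturbance Realizations

### 4.1 Exact Realizations

**Theorem 1 (Necessary and Sufficient Condition for Realizability).** Let $\mathcal M$ be symmetric and let $\sigma>0$.

(i) Suppose $\min\{\nu_+,\nu_-\}\le1$. Then every $(\mathcal M,-\sigma^2)$-QC function has a realization with $\nu_-$ channels and amplitude $2\sigma$. If $\nu_-=1$, amplitude $\sigma/2$ suffices. Some such function has no realization, of any amplitude, with fewer than $\nu_-$ channels.

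(ii) Suppose $\min\{\nu_+,\nu_-\}\ge2$. Then there is an $(\mathcal M,-\sigma^2)$-QC function $f$ such that every finite partition of its domain has a part on which
$$\inf Q(\Delta f,\Delta x)=-\sigma^2 .$$
This function has no realization with finitely many channels and finite amplitude. If $\mathcal M=\mathcal M_L$, then $f$ can be chosen to be $C^\infty$ on all of $\mathbb R^p$.

For $\nu_-=1$, Theorem 1 and Proposition 1(a) give an exact description: the $(\mathcal M,-\sigma^2)$-QC functions are precisely those with a scalar realization in $[-\sigma/2,\sigma/2]$. Part (i) also covers (2) whenever $\mathrm{rk}\,E\le1$, which includes the $(\mathcal A,\gamma)$-QC\* class of [1]. The Lipschitz and monotonicity multipliers on $\mathbb R^n$ fall under part (ii) as soon as $n\ge2$.

The theorem also decides when a QC system can be written as a switched system whose modes have a smaller offset.

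**Corollary 1 (Borsuk Property).** Fix $\theta\in(0,1)$. The domain of every $(\mathcal M,-\sigma^2)$-QC function can be split into finitely many parts on which the function is $(\mathcal M,-\theta^2\sigma^2)$-QC if and only if $\min\{\nu_+,\nu_-\}\le1$. In that case, at most $(1+8/\theta)^{\nu_-}$ parts are needed.

### 4.2 Realizations with a Relaxed Multiplier

For $\epsilon>0$ and $\Lambda\ge2$, let $N_n(\epsilon,\Lambda)$ be the least $N$ with the following property. For every $f:\mathcal D\subseteq\mathbb R^n\to\mathbb R^n$ satisfying $\|\Delta f\|^2\le\|\Delta x\|^2+1$, there is $\omega:\mathcal D\to\mathbb R^N$ with $\|\omega\|\le\Lambda$ and
$$\|\Delta f\|^2\le(1+\epsilon)\|\Delta x\|^2+\|\Delta\omega\|^2.\tag{4}$$
By scaling, the same number governs realizations of $(\mathcal M_L,-\sigma^2)$-QC functions for $\mathcal M_{L\sqrt{1+\epsilon}}$ with amplitude $\Lambda\sigma$.

**Theorem 2 (Number of Channels).** For all $n\ge1$, $\epsilon>0$ and $\Lambda\ge2$,
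$$n\le N_n(\epsilon,\Lambda)\le n\Big(8+\frac{\log(1+1/\epsilon)}{\log\Lambda}\Big).$$
For fixed $n\ge2$ and $\Lambda$, we have $N_n(\epsilon,\Lambda)\to\infty$ as $\epsilon\to0$. Moreover, there is an absolute constant $c>0$ such that, for all $n\ge7$,
$$N_n(\epsilon,\Lambda)\ge c\,n\Big(1+\frac{\log(1+1/\epsilon)}{\log\Lambda}\Big).$$

**Remark 1.** The upper bound comes from a construction that uses no fine structure of $f$: it encodes the value $f(x)$ by a coloring of a net. For $n\ge7$, this is optimal up to a constant factor. In contrast, $N_1(\epsilon,\Lambda)=1$ for all $\epsilon$, by Theorem 1.

## 5 Observer Design and Analysis

### 5.1 Stable Observer Design

Let $g$ be given by Proposition 1(c), and let $M_2\triangleq(C_2G_2)^\dagger$. We use the three-step observer of [1, Section 4.2], with $f(\hat x_k)$ replaced by $g(\hat x_k,z_{3,k})$.

*Unknown Input Estimation:*
$$\hat d_{1,k}=\Sigma^{-1}(z_{1,k}-C_1\hat x_k),\qquad\hat d_{2,k}=M_2(z_{2,k+1}-C_2\hat x^-_{k+1}).$$

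*Time Update:*
$$\hat x^-_{k+1}=g(\hat x_k,z_{3,k})+G_1\hat d_{1,k},\qquad\hat x^\star_{k+1}=\hat x^-_{k+1}+G_2\hat d_{2,k}.$$

*Measurement Update:*
$$\hat x_{k+1}=\hat x^\star_{k+1}+\tilde L(z_{2,k+1}-C_2\hat x^\star_{k+1}).$$

Define $\tilde x_k\triangleq x_k-\hat x_k$, $\Phi\triangleq I-G_2M_2C_2$, $\Psi\triangleq G_1\Sigma^{-1}C_1$, $B\triangleq(I-\tilde LC_2)\Phi$ and
$$b_k\triangleq B(Ww_k-G_1\Sigma^{-1}v_{1,k})-\big[(I-\tilde LC_2)G_2M_2+\tilde L\big]v_{2,k+1}.$$
The offset-free design in [1] rests on the S-procedure inequality
$$\|B(\phi-\Psi x)\|_P^2\le(1-\alpha)\|x\|_P^2-\kappa Q(\phi,x)\qquad\forall\phi,x\in\mathbb R^n.\tag{5}$$

**Theorem 3 (Offset-Free Radii).** Suppose $\mathcal M$ is Lipschitz-type, $\omega$ is a realization of $f$, and (5) holds for some $\tilde L$, $P\succ0$, $\kappa>0$ and $\alpha\in(0,1]$. Let $\|b_k\|_P\le\eta_b$ for all $k$, let $\rho_0\ge\|\tilde x_0\|_P$, and set
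$$\rho_{k+1}=\sqrt{(1-\alpha)\rho_k^2+\kappa\eta_3^2}+\eta_b .$$
Then $\|\tilde x_k\|_P\le\rho_k$ for all $k$, and $\lim_k\rho_k\le\sqrt{\kappa/\alpha}\,\eta_3+2\eta_b/\alpha$. Moreover,
$$\|d_k-\hat d_k\|\le c_d(\rho_k+\eta_w+\eta_v+\eta_3),$$
where $c_d$ depends only on $P$ and the matrices in (2) and (3). In the absence of noise, the observer is quadratically stable.

The offset determines the range of the auxiliary sensors, but it does not enter the radii. If $\mathrm{rk}\,E\le1$, then $n$ sensors with amplitude $2\sigma$ always suffice, by Theorem 1(i).

### 5.2 Number of Auxiliary Sensors

To see that the growth in Theorem 2 is not an artifact of this observer, consider the simplest case of (3):
$$x_{k+1}=f(x_k),\qquad z_k=\omega(x_k)+v_k,$$
where $f$ is $(\mathcal M_L,-\sigma^2)$-QC on $\mathbb R^n$ and $0<L<1$.

**Definition 3.** The sensors $\omega$ *restore quadratic stability* if there are a map $g$, a matrix $P\succeq I$ and $\alpha\in[0,1]$ such that the observer $\hat x_{k+1}=g(\hat x_k,z_k)$ satisfies
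$$\|\tilde x_{k+1}\|_P^2\le(1-\alpha)\|\tilde x_k\|_P^2+\|v_k\|^2\qquad\forall x_k,\hat x_k,v_k.\tag{6}$$

For $v_k=0$, this is quadratic stability as defined in [1, Section 5.1]. The condition $P\succeq I$ normalizes the noise gain. Let $N^*_n(L,\Lambda)$ be the least $N$ such that, for every such $f$, some $N$ sensors with $\|\omega\|\le\Lambda\sigma$ restore quadratic stability.

**Theorem 4 (Sensor Count).** Let $0<L<1$ and $\Lambda\ge2$. Then $N_1^*(L,\Lambda)=1$. For fixed $n\ge2$ and $\Lambda$, we have $N_n^*(L,\Lambda)\to\infty$ as $L\uparrow1$. For $n\ge7$,
$$c'\,n\Big(1+\frac{\log\frac1{1-L}}{\log\Lambda}\Big)\le N_n^*(L,\Lambda)\le n\Big(8+\frac{\log\frac1{1-L}}{\log\Lambda}\Big),$$
where $c'>0$ is an absolute constant. The upper bound holds for all $n$, with $P=I$ and $\alpha=(1-L^2)/2$. The lower bounds hold even if only $C^\infty$ vector fields are considered.

**Remark 2.** Theorem 4 concerns quadratic stability, not mere boundedness. Without any sensor, the observer $\hat x_{k+1}=f(\hat x_k)$ has asymptotic error at most $\sigma/\sqrt{1-L^2}$. The range limit is also essential, since the $n$ unbounded sensors $\omega=f$ give (6) trivially.

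## 6 Illustrative Examples

### 6.1 A Scalar System with Jumps

Let $\chi$ be the indicator function of any subset of $\mathbb R$, and let $f(x)=(L^2x^2+\sigma^2\chi(x))^{1/2}$. By the triangle inequality in the plane, $f$ is $(\mathcal M_L,-\sigma^2)$-QC, with
$$\omega(x)=\sigma\big(\chi(x)-\tfrac12\big),\qquad g(x,z)=\big(L^2x^2+(z+\tfrac\sigma2)^2\big)^{1/2}.$$
One sensor therefore gives $\tilde x_{k+1}^2\le L^2\tilde x_k^2+v_k^2$, whatever the size of the jumps.

### 6.2 A Planar Obstruction

Consider the monotonicity form $Q_0(u,v)=u^\top v$ on $\mathbb R^2\times\mathbb R^2$, which has $\nu_+=\nu_-=2$. For $R>1$ and integers $1\le a<b\le m$, set
$$s_{ab}\triangleq(u_a,v_b),\qquad u_a\triangleq(R^a,R^{2a}),\qquad v_b\triangleq(2R^{-b},-R^{-2b}).$$
With $h(t)\triangleq t^2-2t\ge-1$, we have $u_a^\top v_b=-h(R^{a-b})$. Therefore
$$Q_0(s_{ab}-s_{a'b'})=h(R^{a'-b})-h(R^{a-b})+\big[h(R^{a-b'})-h(R^{a'-b'})\big].$$

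By symmetry, assume $a\le a'$. Since $h$ is negative and decreasing on $(0,1)$, both $-h(R^{a-b})$ and the bracket are nonnegative. Hence
$$Q_0(s_{ab}-s_{a'b'})\ge-1\quad\text{for all pairs}.\tag{7}$$
On the other hand, $h(1)=-1$ and $-h(t)\le2t$ give
$$Q_0(s_{ab}-s_{bc})\le-1+4/R\quad\text{for all }a<b<c.\tag{8}$$

Now color the points with $K$ colors, and suppose $m>2^K$. Let $\Gamma_a$ be the set of colors of the points $s_{ab}$, $b>a$. Then $\Gamma_a=\Gamma_b$ for some $a<b$. The color of $s_{ab}$ thus belongs to $\Gamma_b$, so $s_{ab}$ and some $s_{bc}$ have the same color. By (8), this color class retains almost the entire offset.

## 7 Conclusion and Future Work

We showed that the offset in a quadratic constraint can always be realized by a finite-dimensional bounded disturbance precisely when the multiplier has at most one eigenvalue of one of the two signs. For the Lipschitz multiplier and $n\ge7$, we determined up to absolute constants both the number of channels under a relaxation and the number of range-limited sensors needed for quadratic stability.

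The order of growth for $2\le n\le6$ remains open. Our realizations may be discontinuous, and the functions $g$ are obtained from an extension theorem. It would be useful to find continuous and efficiently computable versions for structured vector fields.

## Appendix

### A.1 Auxiliary Lemmas

A set $S\subset\mathbb R^{q+p}$ has *slack* $\sigma$ if $Q(s-s')\ge-\sigma^2$ for all $s,s'\in S$. Realizations of sets are defined as in (1). A *$\zeta$-perturbation* of a finite set moves each point by less than $\zeta$.

**Lemma 1.** Fix $\mathcal M$, $N$ and $\eta$. A set has a realization if all of its finite subsets do. If a finite set has no realization, then neither do its sufficiently small perturbations.

*Proof.* Each inequality (1) defines a closed subset of the compact product $\prod_{s\in S}\{\|\omega\|\le\eta\}$. The first claim follows from the finite intersection property. For the second, realizations of perturbations converging to $S$ would have a subsequence converging to a realization of $S$. $\square$

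**Lemma 2.** Suppose $\nu_+\ge1$. Let $S_1,S_2,\dots$ be finite sets with slack $\sigma$, and let $\zeta_j>0$. Then there is an $(\mathcal M,-\sigma^2)$-QC function whose graph contains a translate of a $\zeta_j$-perturbation of $S_j$ for every $j$. If $\mathcal M=\mathcal M_L$, the function can be chosen to be $C^\infty$ on $\mathbb R^p$.

*Proof.* Shrink $S_j$ slightly and then perturb it, moving points by less than $\zeta_j/2$ in total, so that it has slack $\sigma_j<\sigma$ and its points have distinct $x$-components. Since $\{Q>0\}$ is open and nonempty, it contains a vector $s_*$ with nonzero $x$-component.

Translate the sets successively by large multiples of $s_*$. We can ensure that $Q(s-s')\ge0$ for points in different sets, that all $x$-components are distinct, and that only finitely many of them lie in any bounded region. The union is the required graph.

Now let $\mathcal M=\mathcal M_L$, and enumerate the union as $(y_i,x_i)$. Put $a_i=\sigma_j/\sqrt2$ if the $i$th point comes from $S_j$, and let $(\mathbf e_i)$ be the standard basis of $\ell_2$. The map $(Lx_i,a_i\mathbf e_i)\mapsto y_i$ is 1-Lipschitz, so it has a 1-Lipschitz extension $\Gamma$ to $\mathbb R^p\oplus\ell_2$.

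Choose continuous functions $\chi_i:\mathbb R^p\to[0,1]$ with disjoint, locally finite supports and $\chi_i(x_i)=1$. Set
$$\psi(x)=\sum_ia_i\chi_i(x)\mathbf e_i,\qquad f_0(x)=\Gamma(Lx,\psi(x)).$$
Then $f_0$ is continuous, $f_0(x_i)=y_i$, and $\|\psi(x)\|^2<\sigma^2/2$.

Choose a smooth function $\rho:\mathbb R^p\to(0,1]$ with
$$L^2\rho(x)^2+\max_{\|z-x\|\le1}\|\psi(z)\|^2\le\sigma^2/2 .$$
Let $\varphi$ be a smooth even probability density supported in the unit ball, and define
$$f(x)=\int f_0(x+\rho(x)u)\varphi(u)\,du=\rho(x)^{-p}\int f_0(z)\,\varphi\Big(\frac{z-x}{\rho(x)}\Big)dz .$$
The second expression shows that $f$ is smooth. Write $z=x+\rho(x)u$ and $z'=x'+\rho(x')u$. Jensen's inequality and the evenness of $\varphi$ give
$$\|\Delta f\|^2\le L^2\|\Delta x\|^2+L^2(\Delta\rho)^2+\int\|\psi(z)-\psi(z')\|^2\varphi(u)\,du .$$
Since $\rho$ and all coordinates of $\psi$ are nonnegative, we have $(\Delta\rho)^2\le\rho(x)^2+\rho(x')^2$ and $\|\psi(z)-\psi(z')\|^2\le\|\psi(z)\|^2+\|\psi(z')\|^2$. The last two terms of the display therefore sum to at most $\sigma^2$.

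Finally, the $x_i$ form a closed discrete set. We may thus also choose $\rho(x_i)$ so small that $\|f(x_i)-y_i\|<\zeta_j/2$ whenever the $i$th point comes from $S_j$. $\square$

**Lemma 3.** Let $T\subset\mathbb R^\nu\times\mathbb R$ be a set of points $(t,y)$ with $(\Delta y)^2\le\|\Delta t\|^2+\sigma^2$. Then there is $\vartheta:T\to[0,\sigma]$ with $(\Delta y)^2\le\|\Delta t\|^2+(\Delta\vartheta)^2$.

*Proof.* Write $s'\preceq s$ if $y-y'\ge\|t-t'\|$, and in this case let
$$\tau(s',s)=\big((y-y')^2-\|t-t'\|^2\big)^{1/2}\in[0,\sigma].$$
Define $\vartheta(s)=\sup\{\tau(s',s):s'\in T,\ s'\preceq s\}$. If $s''\preceq s'\preceq s$, then
$$y-y''=\|(t-t',\tau(s',s))\|+\|(t'-t'',\tau(s'',s'))\|\ge\|(t-t'',\tau(s',s)+\tau(s'',s'))\| .$$
Thus $s''\preceq s$ and $\tau(s'',s)\ge\tau(s'',s')+\tau(s',s)$. Taking the supremum over $s''$ gives $\vartheta(s)-\vartheta(s')\ge\tau(s',s)$. This proves the claim for comparable pairs. Incomparable pairs satisfy $|\Delta y|<\|\Delta t\|$. $\square$

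### A.2 Proof of Proposition 1

Part (a) follows from $\|\Delta\omega\|\le2\eta$. For (b), let $\omega(x)=\sigma\mathbf e_x/\sqrt2$, where $(\mathbf e_x)_{x\in\mathcal D}$ is an orthonormal family.

For (c), equations (1) and (2) show that $(Ex,\omega(x))\mapsto F(f(x)-\mathcal Ax)$ is well defined and 1-Lipschitz. Let $\Gamma$ be a 1-Lipschitz extension, and set $g(x,z)=\mathcal Ax+F^{-1}\Gamma(Ex,z)$. $\square$

### A.3 Proof of Theorem 1(i)

By Sylvester's law of inertia, $Q(s)=\|t(s)\|^2-\|y(s)\|^2$ for linear maps $t$ and $y$ into $\mathbb R^{\nu_+}$ and $\mathbb R^{\nu_-}$. If $\nu_-=0$, there is nothing to prove. If $\nu_-=1$, apply Lemma 3 and take $\omega=\vartheta-\sigma/2$.

*Existence for $\nu_+\le1$ and $\nu_-\ge2$.* We regard $t$ as a scalar, with $t=0$ if $\nu_+=0$. By Lemma 1, it suffices to treat finitely many points $(t_i,y_i)$, ordered so that $t_1\le t_2\le\cdots$. Call a set of indices *flat* if the corresponding $y_i$ all lie within distance $\sigma$ of a single affine line. Subsets of flat sets are flat.

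Call a pair $i<j$ *violating* if $\|y_j-y_i\|>t_j-t_i$. We claim that $\{i,\dots,j\}$ is then flat. For $i\le k\le j$, write $t_k=(1-\lambda)t_i+\lambda t_j$ with $\lambda\in[0,1]$. Then
$$\begin{aligned}\|y_k-(1-\lambda)y_i-\lambda y_j\|^2&=(1-\lambda)\|y_k-y_i\|^2+\lambda\|y_k-y_j\|^2-\lambda(1-\lambda)\|y_j-y_i\|^2\\&\le\sigma^2+\lambda(1-\lambda)\big[(t_j-t_i)^2-\|y_j-y_i\|^2\big]\le\sigma^2,\end{aligned}$$
which proves the claim.

Split the indices from left to right into consecutive flat blocks $\mathcal B_1,\mathcal B_2,\dots$, making each block as long as possible. A block together with the next index is not flat. By the claim, the indices of a violating pair therefore lie in the same block or in consecutive blocks.

In each block, apply a rigid motion of the $y$-space that takes the line of the block to the first axis. Write $y=(y^1,y^\perp)$ in these coordinates, so that $\|y^\perp\|\le\sigma$. Lemma 3 applies to the points $(t,y^1)$ of the block and yields $\vartheta\in[0,\sigma]$. On $\mathcal B_l$, define
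$$\omega=\big(\vartheta-\tfrac\sigma2+(-1)^l\sigma,\ y^\perp\big)\in\mathbb R^{\nu_-}.$$
Then $\|\omega\|^2\le\frac94\sigma^2+\sigma^2<4\sigma^2$. It remains to check (1).

- Within a block, it follows from Lemma 3.
- Between consecutive blocks, the first coordinates of $\omega$ differ by at least $\sigma$.
- All other pairs are non-violating, so they satisfy $Q\ge0$.

*Minimality.* Let $\nu_-\ge1$. Negative definiteness is an open condition, so there is a subspace $V$ of dimension $\nu_-$ on which $Q$ is negative definite and the $x$-component is not identically zero. Give $V$ the norm $\sqrt{-Q}$.

In a ball of diameter $\sigma$ in $V$, choose a countable dense set with distinct $x$-components. This can be done inductively, since each new point need only avoid finitely many proper affine subspaces. The set is the graph of an $(\mathcal M,-\sigma^2)$-QC function.

By (1), a realization does not decrease distances on this set. As $b\to0$, the set has $b$-separated subsets with order $b^{-\nu_-}$ points, while a bounded subset of $\mathbb R^N$ has only $O(b^{-N})$ such points. Hence $N\ge\nu_-$. $\square$

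### A.4 Proof of Theorem 1(ii) and Corollary 1

Since $\nu_\pm\ge2$, there is a linear embedding of $\mathbb R^4$ into $\mathbb R^{q+p}$ that pulls $Q$ back to $\sigma^2Q_0$. Let $S_K$ be the image of the set in Section 6.2, with $m=2^K+1$ and $R=4K$. By (7), it has slack $\sigma$. By (8) and the argument following it, every $K$-coloring of $S_K$ has a monochromatic pair with $Q\le-\sigma^2(1-1/K)$.

Apply Lemma 2 with sufficiently small $\zeta_K$. We obtain an $(\mathcal M,-\sigma^2)$-QC function $f$, smooth on $\mathbb R^p$ if $\mathcal M=\mathcal M_L$, and finite subsets $\mathcal D_K$ of its domain such that
$$\text{every }K\text{-coloring of }\mathcal D_K\text{ has a monochromatic pair with }Q(\Delta f,\Delta x)\le-\sigma^2(1-2/K).\tag{9}$$

For a finite partition of the domain, (9) applies for all large $K$. One part contains such a pair for infinitely many $K$, and on that part the infimum of $Q$ is $-\sigma^2$.

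If $f$ had a realization $\omega$, we could split its range into finitely many sets of diameter at most $\sigma/2$. On each preimage, (1) would give $Q\ge-\sigma^2/4$, a contradiction.

The same function proves necessity in Corollary 1. For sufficiency, take the realization from Theorem 1(i), and cover its range by at most $(1+8/\theta)^{\nu_-}$ balls of radius $\theta\sigma/2$. On each preimage, (1) gives $Q\ge-\theta^2\sigma^2$. $\square$

### A.5 Proof of Theorem 2

**Upper bound.** Only pairs with $\|\Delta f\|^2>(1+\epsilon)\|\Delta x\|^2$ need attention. Since $\|\Delta x\|^2\ge\|\Delta f\|^2-1$, these pairs satisfy $\|\Delta f\|<D\triangleq\sqrt{1+1/\epsilon}$.

Let $\mathcal Y$ be a maximal 1-separated subset of $\mathbb R^n$, and let $\pi:\mathbb R^n\to\mathcal Y$ be a nearest-point map. A ball of radius $D+2$ contains at most $(2D+5)^n\le(7D)^n$ points of $\mathcal Y$. A greedy coloring with at most $(7D)^n$ colors therefore gives different colors to distinct points of $\mathcal Y$ within distance $D+2$.

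Represent the colors by 1-separated vectors in the ball of radius $\sqrt{\Lambda^2-1}\ge\sqrt\Lambda$ in $\mathbb R^{N'}$, where $N'=\lceil2n\log(7D)/\log\Lambda\rceil$. Define
$$\omega(x)=\big(f(x)-\pi(f(x)),\ \mathrm{color}(\pi(f(x)))\big).$$
Then $\|\omega\|\le\Lambda$. For a pair that needs attention, either the two net points coincide and $\|\Delta\omega\|=\|\Delta f\|$, or they have different colors and $\|\Delta\omega\|\ge1$. Both cases give (4). Since $2\log7/\log\Lambda<6$, the number $n+N'$ satisfies the stated bound.

**The bound $N_n\ge n$.** Take $f(x)=\sqrt{2+\epsilon}\,x$ on a ball of diameter $(2+\epsilon)^{-1/2}$. Then $\|\Delta f\|\le1$, and (4) forces $\|\Delta\omega\|\ge\|\Delta x\|$. The volume bounds give $N\ge n$.

**Divergence for $n\ge2$.** Fix $N$. Choose $K\ge5$ such that the ball of radius $\Lambda$ in $\mathbb R^N$ splits into at most $K$ sets of diameter at most $1/2$. Use the function in (9), with $\mathcal M=\mathcal M_1$ and $\sigma=1$.

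For all sufficiently small $\epsilon$, we have $\epsilon\|\Delta x\|^2\le1/4$ on $\mathcal D_K$. If we color $\mathcal D_K$ by the set containing $\omega$, then (4) gives $Q\ge-1/2$ on monochromatic pairs. This contradicts (9), so $N_n(\epsilon,\Lambda)>N$.

**Lower bound for $n\ge7$.** Put $m=\lfloor n/7\rfloor\ge n/14$. Let $r\ge2$ be a power of two, and put $T=9r^2$. In this part, $Q$ is the form of $\mathcal M_1$.

*Step 1: A set with slack one.* Let $J=\mathrm{diag}(1,1,-1)$. For $\xi\in\mathbb R^3$, define $\ell(\xi)=\xi^\top J\xi$ and $Z(\xi)=\xi\xi^\top$. With $h$ as in Section 6.2, we claim that
$$h(\ell(\Delta\xi))=\Delta\xi^\top J\,\Delta\big[(4\ell(\xi)-2)\xi\big]-2\,\mathrm{tr}\big[(J\Delta Z)^2\big]-\big[\mathrm{tr}(J\Delta Z)\big]^2.\tag{10}$$
Indeed, put $a=\ell(\xi)$, $a'=\ell(\xi')$ and $b=\xi^\top J\xi'$. The right-hand side equals
$$4\big[a^2+a'^2-(a+a')b\big]-2\ell(\Delta\xi)-2(a^2+a'^2-2b^2)-(a-a')^2,$$
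which is $(a+a'-2b)^2-2\ell(\Delta\xi)=h(\ell(\Delta\xi))$.

The first term in (10) is a quadratic form with three positive and three negative squares. The other two terms together form a quadratic form on symmetric matrices. It is positive definite in $(Z_{13},Z_{23})$ and negative definite in the other four entries, with no cross terms between these groups. Hence there are fixed polynomial maps $X:\mathbb R^3\to\mathbb R^5$ and $Y:\mathbb R^3\to\mathbb R^7$, of degree at most three, such that
$$\|\Delta X\|^2-\|\Delta Y\|^2=h(\ell(\Delta\xi)).$$

For $\boldsymbol\xi=(\xi_1,\dots,\xi_m)\in[0,T]^{3m}$, define
$$s(\boldsymbol\xi)=m^{-1/2}\big((Y(\xi_i))_i,\ (X(\xi_i))_i\big)\in\mathbb R^n\times\mathbb R^n,$$
padding both components with zeros. Then, for an absolute constant $C_0$,
$$Q(\Delta s)=\frac1m\sum_{i=1}^mh(\ell(\Delta\xi_i))\ge-1,\qquad\|\Delta x\|^2\le C_0r^{12}.\tag{11}$$
The $i$th summand is $-1$ if $\ell(\Delta\xi_i)=1$, and is $0$ if $\Delta\xi_i=0$.

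*Step 2: A measure on the hyperboloid.* Put $\mathbf n_\beta=(\cos\beta,\sin\beta,1)$ and $\mathbf t_\beta=(-\sin\beta,\cos\beta,0)$. Let $\mu$ be the law of $\pm(\mathbf t_\beta+t\,\mathbf n_\beta)$. Here the sign and the angle $\beta$ are uniform, $t$ has the triangular density on $[-T/2,T/2]$, and all three are independent.

The support of $\mu$ lies in $\{\ell=1\}\cap(-T,T)^3$. With $\mathrm{sinc}\,u=\sin u/u$, its Fourier transform is
$$\hat\mu(\zeta)=\mathbb E_\beta\big[\cos(\zeta^\top\mathbf t_\beta)\,\mathrm{sinc}^2(T\zeta^\top\mathbf n_\beta/4)\big].$$
If $\zeta_1^2+\zeta_2^2\le1$, the integrand is nonnegative.

Otherwise, the event $|\zeta^\top\mathbf n_\beta|\le u$ confines the cosine of a uniform angle to an interval of length at most $2u$. For $\beta,\beta'\in[0,\pi]$, we have
$$|\cos\beta-\cos\beta'|\ge2\sin^2\frac{\beta-\beta'}2\ge\frac{2(\beta-\beta')^2}{\pi^2}.$$
The event therefore has probability at most $\sqrt u$. Using $\mathrm{sinc}^2u\le\min\{1,u^{-2}\}$, we obtain
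$$|\hat\mu(\zeta)|\le\int_0^1\Pr\Big(|\zeta^\top\mathbf n_\beta|\le\frac4{T\sqrt\lambda}\Big)d\lambda\le\frac8{3\sqrt T}<\frac1r .$$
In both cases, $\hat\mu(\zeta)\in[-1/r,1]$.

*Step 3: Combining the coordinates.* Let $\mathcal C\subseteq\mathbb F_r^m$ be maximal among linear codes whose nonzero words have at least $m/2$ nonzero entries. By maximality, every word is at Hamming distance less than $m/2$ from $\mathcal C$. A Hamming ball of that radius has at most $2^mr^{m/2}$ words, so
$$|\mathcal C|\ge(\sqrt r/2)^m.$$

For $\mathbf c\in\mathcal C$, let $\mu_{\mathbf c}$ be the product measure whose $i$th factor is $\mu$ if $c_i\ne0$, and the point mass at zero otherwise. The measure $\bar\mu=\sum_{\mathbf c}\mu_{\mathbf c}$ has total mass $|\mathcal C|$ and Fourier transform
$$\sum_{\mathbf c\in\mathcal C}\ \prod_{i:\,c_i\ne0}\hat\mu(\zeta_i),\qquad\zeta_1,\dots,\zeta_m\in\mathbb R^3 .$$

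This transform is nonnegative. Indeed, for $\lambda\in[-1/r,1]$, consider the function on the additive group $\mathbb F_r$ that equals $1$ at zero and $\lambda$ elsewhere. Its Fourier coefficients are $(1+(r-1)\lambda)/r$ and $(1-\lambda)/r$, which are nonnegative. A tensor product of such functions is thus a nonnegative combination of characters, and every character has a nonnegative sum over the subgroup $\mathcal C$.

Regard $[0,T]^{3m}$ as a subset of the torus $(\mathbb R/2T\mathbb Z)^{3m}$ with normalized measure, in which it has measure $8^{-m}$. Let $A$ be a measurable subset of the cube, of measure $|A|$, containing no pair with $Q(\Delta s)\le-1/2$.

By (11), no difference of points of $A$ lies in the support of $\mu_{\mathbf c}$ for $\mathbf c\ne0$. This remains true modulo $2T$, since the supports lie in $(-T,T)^{3m}$. Parseval's identity, keeping only the zero frequency, now gives
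$$|A|=\langle\mathbf 1_A,\mathbf 1_A*\bar\mu\rangle\ge|\mathcal C|\,|A|^2 .$$
Hence $|A|\le(2/\sqrt r)^m$. Consequently, every measurable coloring of the cube with fewer than $(\sqrt r/16)^m$ colors has a monochromatic pair with $Q(\Delta s)\le-1/2$.

*Step 4: Passing to a function.* Divide the cube into finitely many measurable cells and choose one representative in each. Take the cells so small that replacing both points of a pair by their representatives changes $Q(\Delta s)$ by at most $1/8$. Any coloring of the representatives extends to a measurable coloring of the cube.

By Lemma 2, a small perturbation of the image of the representatives is, up to translation, the graph of an $(\mathcal M_1,-1)$-QC function on a finite domain. We may arrange that this function has two properties:

- $\|\Delta x\|^2\le C_1r^{12}$, for an absolute constant $C_1$.
- Every coloring with fewer than $(\sqrt r/16)^m$ colors has a monochromatic pair with $Q\le-1/3$.

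Suppose $12C_1r^{12}\epsilon\le1$, and let $\omega$ satisfy (4) with $N$ channels. On a pair with $Q\le-1/3$, we have $\|\Delta\omega\|^2\ge\frac13-\frac1{12}=\frac14$. Cover the range of $\omega$ by at most $(1+10\Lambda)^N\le\Lambda^{5N}$ balls of radius $1/5$, and color the points accordingly. No such pair is then monochromatic, so
$$5N\log\Lambda\ge m\big(\tfrac12\log r-\log16\big).$$

For $\epsilon$ below an absolute constant, take the largest admissible power of two $r$. This gives
$$5N\log\Lambda\ge m\big(\tfrac1{24}\log(1/\epsilon)-C_2\big),$$
with $C_2$ absolute. Since $N_n\ge n$, $m\ge n/14$ and $\Lambda\ge2$, the claimed lower bound follows. For the remaining values of $\epsilon$, it follows from $N_n\ge n$ alone. $\square$

### A.6 Proof of Theorem 3

Let $\tilde f_k=f(x_k)-g(\hat x_k,z_{3,k})$. By Proposition 1(c),
$$Q(\tilde f_k,\tilde x_k)\ge-\|v_{3,k}\|^2.\tag{12}$$
Put $a_k=\tilde f_k-\Psi\tilde x_k+Ww_k-G_1\Sigma^{-1}v_{1,k}$. Substituting (3) into the observer, and using $M_2C_2G_2=I$, yields
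$$\begin{aligned}d_{1,k}-\hat d_{1,k}&=-\Sigma^{-1}(C_1\tilde x_k+v_{1,k}),\\ d_{2,k}-\hat d_{2,k}&=-M_2(C_2a_k+v_{2,k+1}),\\ x_{k+1}-\hat x^\star_{k+1}&=\Phi a_k-G_2M_2v_{2,k+1},\\ \tilde x_{k+1}&=B(\tilde f_k-\Psi\tilde x_k)+b_k .\end{aligned}$$
By (5) and (12),
$$\|\tilde x_{k+1}-b_k\|_P^2\le(1-\alpha)\|\tilde x_k\|_P^2+\kappa\|v_{3,k}\|^2 .$$
This proves $\|\tilde x_k\|_P\le\rho_k$ by induction, as well as quadratic stability in the absence of noise.

The recursion for $\rho_k$ is an increasing contraction on $[0,\infty)$ with ratio at most $\sqrt{1-\alpha}\le1-\alpha/2$. It maps $\sqrt{\kappa/\alpha}\,\eta_3+2\eta_b/\alpha$ to a number that is no larger, which bounds its fixed point.

Finally, (2) and (12) give $\|\tilde f_k\|\le\|\mathcal A\tilde x_k\|+\|F^{-1}\|(\|E\tilde x_k\|+\eta_3)$. The first two error equations then give the bound on $d_k-\hat d_k$. $\square$

### A.7 Proof of Theorem 4

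We show that
$$N_n(L^{-4}-1,\Lambda)\le N_n^*(L,\Lambda)\le N_n\Big(\frac{1-L^2}{2L^2},\Lambda\Big).\tag{13}$$

*Upper bound.* The number on the right provides a realization for $\mathcal M_{L'}$, where $L'^2=(1+L^2)/2$. The function $g$ of Proposition 1(c) then satisfies (6) with $P=I$ and $\alpha=(1-L^2)/2$.

*Lower bound.* Let $N<N_n(L^{-4}-1,\Lambda)$. By scaling and Lemma 1, there is a finite set $S_1$ with slack $\sigma$ for $\mathcal M_L$ that has no $N$-channel realization of amplitude $\Lambda\sigma$ for $\mathcal M_{1/L}$. The same is true of its $\zeta_1$-perturbations, for some $\zeta_1>0$.

Choose pairs of unit vectors $(a_j,b_j)$, $j\ge2$, that accumulate at every pair of unit vectors. Let $S_j=\{0,\ j(Lb_j,a_j)\}$ and $\zeta_j=1$. Lemma 2 provides a smooth $(\mathcal M_L,-\sigma^2)$-QC function $f$ on $\mathbb R^n$ whose graph contains translated perturbations of all these sets.

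Suppose that $N$ sensors with $\|\omega\|\le\Lambda\sigma$ restore quadratic stability for $f$. Given $x$ and $x'$, apply (6) to each of them, with the common estimate $(x+x')/2$ and the common measurement $(\omega(x)+\omega(x'))/2$. Both updates produce the same next estimate, so the triangle inequality gives
$$\|\Delta f\|_P^2\le\|\Delta x\|_P^2+\|\Delta\omega\|^2.\tag{14}$$

Apply (14) to the copy of $S_j$, divide by $j^2$, and pass to subsequences. Since $\omega$ is bounded, we obtain $L^2\|b\|_P^2\le\|a\|_P^2$ for all unit vectors $a$ and $b$. That is, $L^2\lambda_{\max}(P)\le\lambda_{\min}(P)$.

Dividing (14) by $\lambda_{\min}(P)\ge1$ now gives
$$\|\Delta f\|^2\le L^{-2}\|\Delta x\|^2+\|\Delta\omega\|^2 .$$
Thus $\omega$ is a realization for $\mathcal M_{1/L}$ on the copy of $S_1$, a contradiction. This proves (13).

For the value of $\epsilon$ on the left of (13), we have $1+1/\epsilon=1/(1-L^4)\ge1/(4(1-L))$. For the value on the right, $1+1/\epsilon=(1+L^2)/(1-L^2)\le1/(1-L)$. The stated bounds and the divergence now follow from Theorem 2, and $N_1^*=1$ follows from Remark 1. $\square$
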